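# Sifting pivots: When is approximate proximity search subquadratic?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be an $n$-point metric space that is accessed through a distance oracle, and let a query be any point consistent with the triangle inequality. Suppose that some data structure for $S$, with unlimited preprocessing, finds $c$-approximate nearest neighbors using $n^{1-\epsilon}$ distance computations per query. We show that a single randomized algorithm, which starts with no knowledge of $S$, then answers a batch of $n$ queries with approximation $O(c)$ in total time $O(n^{2-\epsilon/121})$. In the same time it builds a spanner of $S$ with stretch $O(c)$.

Up to a universal constant factor in the approximation, the hypothesis is also necessary for truly subquadratic batch search. Both directions go through a geometric parameter of $S$, which can be small even when the doubling dimension is nearly maximal.

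## 1 Introduction

In nearest-neighbor search (NNS) we are given a set $S$ of $n$ points in a metric space with distance function $d$, and must find for each query $q$ the closest point of $S$. In $c$-NNS, any $s\in S$ with $d(q,s)\le c\cdot d(q,S)$ is acceptable. Answering $n$ queries by linear scans takes $n^2$ steps. We ask for which data sets $S$ this can be done in *truly subquadratic* time $n^{2-\Omega(1)}$, preprocessing included.

We work in the distance-oracle model of Krauthgamer and Lee [KL04, KL05]. The distance between a point of $S$ and any other point can be obtained at unit cost, and nothing else is known about the points. A query may be any point that extends the metric of $S$. Running time counts oracle calls, arithmetic on the distances returned, and operations on $O(\log n)$-bit integers.

If all distances in $S$ are equal, no algorithm beats the linear scan. At the other extreme, navigating nets [KL04] are very fast when the doubling dimension of $S$ is small. Their cost, however, includes a factor $2^{O(\dim(S))}$, which exceeds $n$ once the dimension is a large enough constant fraction of $\log n$. In that range some metrics are easy and some are hard, and the doubling dimension does not tell them apart.

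There are three conceivable obstacles in this range:

- Distances to points of $S$ may reveal too little about the query.
- Informative points may exist but take quadratic time to find.
- Given those points, it may take quadratic time to work out what their distances imply.

We show that, up to a constant factor in the approximation, only the first obstacle is real.

**1.1 Opacity.** We measure the first obstacle by the subsets of $S$ that look uniform from every point of $S$.

**Definition.** Let $c\ge1$. A nonempty set $Y\subseteq S$ is *$(c,h)$-opaque* if there is a scale $r>0$ such that, for every $u\in S$:

(a) at most $h$ points of $Y$ lie within distance $cr$ of $u$;

(b) some closed interval of length $r$ contains $d(u,y)$ for all but at most $h$ points $y\in Y$.

We fix one such interval for each $u$ and call the exceptions in (b) the *outliers of $u$*. The *opacity* $\mathrm{op}_c(S)$ is the maximum of $|Y|/h$ over all $(c,h)$-opaque sets $Y$.

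The opacity lies between $1$ and $n$ and does not increase with $c$. Here are two examples.

1. A uniform metric has $\mathrm{op}_c(S)=n$ for every $c$.
2. Suppose that $S$ contains $k$ *landmarks* with $\max_u|d(u,x)-d(u,y)|\ge d(x,y)/c$ for all $x,y\in S$, where $u$ ranges over the landmarks. Then $\mathrm{op}_c(S)\le k+1$, because once the outliers of the landmarks are removed, the rest of $Y$ has diameter at most $cr$.

Let $\dim(S)$ be the least $\lambda$ such that every subset of $S$ is a union of at most $2^\lambda$ sets of at most half its diameter. The next lemma is proved in the Appendix.

**Lemma 1.1.** *$S$ contains at least $\mathrm{op}_c(S)/4$ points whose largest and smallest distances have ratio less than $1+2/c$. In particular, $\mathrm{op}_2(S)\le4\cdot2^{\dim(S)}$.*

There is no comparable bound in the other direction. Take $2^k$ binary strings and $k$ landmarks. Let the distance from a string to the $j$th landmark be one plus its $j$th bit, and let all other distances be $1$. The doubling dimension is at least $\log_2n-1$, while the opacity is $O(\log n)$.

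**1.2 Our results.** A *$c$-certificate* for $S$ is a set $F$ of pairs such that every metric $d'$ on $S$ that agrees with $d$ on $F$ satisfies $d'\ge d/c$. A *spanner of stretch $c$* is a graph on $S$, weighted by $d$, whose shortest-path metric is at most $c\cdot d$. Throughout, $n$ is sufficiently large, and "with high probability" means with probability at least $1-1/n$.

**Theorem 1.1.** *Fix $c\ge1$ and $0<\epsilon\le1$. There is a randomized algorithm that, given oracle access to any $n$-point set $S$ and any $n$ queries, returns an $O(c)$-approximate nearest neighbor for every query and a spanner of $S$ of stretch $O(c)$. The constant in $O(c)$ is universal. With high probability, the running time is $O(n^{2-\epsilon/121})$ if any one of the following holds.*

1. *Some data structure for $S$, with unlimited preprocessing, space and computation, answers every $c$-NNS query with probability at least $2/3$ using at most $n^{1-\epsilon}$ distance computations.*
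2. *$S$ has a $c$-certificate of size at most $n^{2-2\epsilon}$.*
3. *$\dim(S)\le(1-\epsilon)\log_2n$.*
4. *$\mathrm{op}_c(S)\le n^{1-\epsilon}$.*

The theorem has a converse for each individual data set. Answering worst-case batches of $n$ queries of $c$-NNS on $S$ takes at least $n(\mathrm{op}_{2c}(S)-2)/12$ distance computations (Lemma 3.1). So, up to a universal factor in $c$, truly subquadratic batch search on $S$ is possible if and only if its opacity is $n^{1-\Omega(1)}$.

Item 2 says that a metric that can be approximately *verified* from $n^{2-\Omega(1)}$ distances can also be approximately *learned* in time $n^{2-\Omega(1)}$. Any near-linear graph algorithm can then be run on the spanner. This gives, for example, $O(c)$-approximate minimum spanning trees and traveling salesman tours.

If only distance computations are counted, we determine the exponent. Let $w\ge\mathrm{op}_c(S)$ and fix $\gamma>0$. Then $O(n^{1+\gamma}\sqrt{nw})$ distance computations suffice for preprocessing together with $n$ online queries, at approximation $2^{O(1/\gamma)}c$ (Theorem 2.2). Apart from logarithms and the factor $n^\gamma$, no algorithm that is correct on all metrics has a better bound in terms of $n$ and $w$ (Lemma 3.3).

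These results have limitations. The time bound holds for batches and not for single queries. It uses fast matrix multiplication, and its constants make it impractical. When $\dim(S)$ is small, navigating nets remain faster and more accurate.

**1.3 Related work.** The dependence of [KL04] on the aspect ratio $\Delta$ was removed in [HM06, CG06]; see Table 1. The closest earlier characterization is that of Krauthgamer and Lee [KL05]. For approximations below $7/5$, they show that an $n$-point space admits polylogarithmic-time black-box search on all its subsets exactly when its doubling dimension is $O(\log\log n)$. They also show that the doubling dimension stops being the right parameter for coarser approximations. We treat coarse approximations and the boundary of truly subquadratic time.

| | Hypothesis | Approximation | Preprocessing and $n$ queries |
|---|---|---|---|
| [KL04] | none | any fixed factor $>1$ | time $2^{O(\dim(S))}n\log\Delta\log\log\Delta$ |
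| [HM06, CG06] | none | any fixed factor $>1$ | time $2^{O(\dim(S))}n\log n$ |
| [Ind01] | points given in $\ell_\infty^k$ | $O(\log\log k)$ | time $\tilde O(kn^{1.01})$ |
| This paper | $\mathrm{op}_c(S)\le n^{1-\epsilon}$ | $O(c)$ | time $O(n^{2-\epsilon/121})$ |
| This paper | $\mathrm{op}_c(S)\le w$ | $2^{O(1/\gamma)}c$ | $O(n^{1+\gamma}\sqrt{nw})$ distance computations |

Table 1: Total cost of answering $n$ queries on $n$ points.

Eliminating candidates by their distances to fixed *pivots* is a standard heuristic [MOV94, CNBM01], and Bustos, Navarro and Chávez [BNC03] choose pivots by testing them on sampled pairs. Concentration of the distance histogram has long been used to explain why such methods fail [CNBM01, Pes12]. Opacity is a worst-case form of that idea.

Hetland [Het20] identifies the cheapest way to resolve one exact query with a minimum dominating set. Kerber and Nigmetov [KN19] study spanners and NNS when only distance computations are charged. Quadratic lower bounds for proximity problems in arbitrary metrics appear in [Ind99]. Verification and reconstruction from distances are studied for bounded-degree graphs in [KMZ18].

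A table of distances to $k$ pivots maps the data into $\ell_\infty^k$. Every subset of $\ell_\infty^k$ arises in this way, if one adds a distant landmark on each axis. Indyk's data structure [Ind01] for that space loses a factor $O(\log\log k)$, and decision trees of polynomial size cannot avoid this loss [ACP08]. This is why the third obstacle above needs a different tool. Our handling of outlying coordinates borrows from [Ind01]. A different way of selecting coordinates in $\ell_\infty$ is given by White and Zhang [WZ26].

**1.4 Techniques.** We keep a random sample $N\subseteq S$ and a growing set of pivots $P$ with $N\subseteq P\subseteq S$. For any points $x,y$, queries included, define
$$\rho(x)=d(x,N),\qquad \sigma(x,y)=\max_{u\in P}|d(u,x)-d(u,y)|.$$
Then $|\rho(x)-\rho(y)|\le\sigma(x,y)\le d(x,y)$. The *survivors* of $x$ at tolerance $t$ are
$$L_t(x)=\{y\in S:\ \sigma(x,y)<t\rho(x)\}.$$
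These sets can only shrink as pivots are added. As in [Cla99, TZ05], the distance to the sample serves as a local scale, so our bounds do not depend on the aspect ratio.

**Lemma 1.2.** *If $t\le1/3$ and $y\in L_t(x)$, then $|\rho(y)-\rho(x)|<t\rho(x)$ and $L_t(x)\subseteq L_{3t}(y)$.*

*Proof.* The first claim follows from $|\rho(x)-\rho(y)|\le\sigma(x,y)$. It gives $\rho(y)>\frac23\rho(x)$, so every $y'\in L_t(x)$ has $\sigma(y,y')<2t\rho(x)<3t\rho(y)$. □

**A simplified algorithm.** Given $q$, compute its distances to $P$, then to $L_t(q)$, and return the closest point seen. Let $a$ be the nearest neighbor of $q$. If $a$ survives, the answer is exact. Otherwise $d(q,a)\ge t\rho(q)$, so the closest point of $N$ is a $(1/t)$-approximation.

Two things are missing. The first is a way to find pivots that leave few survivors without reading the whole metric. Low opacity guarantees that good pivots exist, and one pass over $S$ against a pool of random pairs finds them.

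The second is a way to list the relevant survivors without inspecting all $n^2$ pairs. We split the pivots into two kinds. Those that divide the queries evenly are few, and they define a low-dimensional problem about mostly disjoint boxes, which we solve by matrix multiplication. Each of the others only detects outliers, and an outlier needs to be compared with few queries.

## 2 Sifting pivots

Section 2.1 shows how to choose pivots, and Section 2.2 derives the bound on distance computations. Section 2.3 solves the problem about boxes. Sections 2.4 and 2.5 combine these tools into the subquadratic algorithms.

The algorithms receive $c\ge1$ and an integer $1\le w\le n$. Their answers are always correct, and the assumption $w\ge\mathrm{op}_c(S)$ is used only to bound their cost. Set $\tau=1/(17c)$.

Call $N$ *$h$-dense* if, for every $y\in S$, at most $h$ points of $S$ lie at distance less than $\rho(y)$ from $y$. For $0<h<n$, a sample of $\lceil3(n/h)\ln n\rceil$ random points misses the $\lfloor h\rfloor+1$ points nearest to a given $y$ with probability at most $n^{-3}$. It is therefore $h$-dense with probability at least $1-n^{-2}$.

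**2.1 Choosing the pivots.**

**Theorem 2.1.** *Let $A\subseteq S$ and let $p\ge1$ be an integer. Suppose that $w\ge\mathrm{op}_c(S)$ and that $N$ is $|A|/(3pw)$-dense. In time $O(nwp^4\log n)$ one can add at most $48wp^2$ pivots so that, with probability at least $1-n^{-10}$, every point $z$ (in $S$ or not) satisfies $|L_\tau(z)\cap A|\le|A|/p$.*

**The algorithm.** A point $u$ *resolves* the ordered pair $(x,y)$ if $|d(u,x)-d(u,y)|\ge3\tau\rho(x)$. A pair is *open* if no pivot resolves it, that is, if $y\in L_{3\tau}(x)$.

> **Procedure Sift** (Input: $A$ and $p$).
> 1. Set $\ell=48wp^2$ and $\theta=\lceil128p^2\ln(n+1)\rceil$.
> 2. Draw a *pool* of $\ell\theta$ independent uniform pairs from $A\times A$.
> 3. For each $u\in S$ in turn, add $u$ to $P$ if it resolves at least $\theta$ members of the pool that are still open.

Each new pivot closes at least $\theta$ members of the pool, so at most $\ell$ pivots are added. The running time is $O(n\ell\theta)$.

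**The analysis.** The opacity enters the upper bounds only through the next lemma.

**Lemma 2.1.** *Under the hypotheses of Theorem 2.1, let $Y\subseteq L_\tau(z)$ with $|Y|>|A|/p$. Then some set of at most $3w$ points of $S$ resolves at least $|Y|^2/8$ pairs of $Y\times Y$.*

*Proof.* Put $r=8\tau\rho(z)$ and $h=|Y|/(3w)$. By Lemma 1.2, every $y\in Y$ satisfies
$$3\tau\rho(y)\le r/2,\qquad 2cr=\tfrac{16}{17}\rho(z)<\rho(y).$$
If a ball of radius $cr$ contains some $y\in Y$, then all its points are closer to $y$ than $\rho(y)$. By density it contains at most $h$ points of $S$. So every subset of $Y$ satisfies condition (a) at scale $r$.

Start with $Y'=Y$. As long as $|Y'|\ge|Y|/2$ we have $|Y'|/h>w$, so condition (b) fails for $Y'$ and some $u\in S$. In particular, more than $h$ points $y\in Y'$ have $d(u,y)$ farther than $r/2$ from the median of $d(u,\cdot)$ on $Y'$. For each such $y$, the point $u$ resolves $(y,y')$ for at least half of the points $y'\in Y'$. Select $u$, delete these points $y$ from $Y'$, and repeat.

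At most $|Y|/h=3w$ points are selected. More than $|Y|/2$ points are deleted, and each is the first entry of at least $|Y|/4$ resolved pairs. □

*Proof of Theorem 2.1.* We use an Occam's razor argument [BEHW87]. Let $P_0$ be the initial set of pivots. For $P_1,P_2\subseteq S$ with $|P_1|\le\ell$ and $|P_2|\le3w$, let $E(P_1,P_2)$ be the set of pairs in $A\times A$ that are resolved by $P_2$ but not by $P_0\cup P_1$.

If this set has density at least $1/(8p^2)$ in $A\times A$, the Chernoff bound shows that it contains at least $\ell\theta/(16p^2)=3w\theta$ members of the pool, except with probability
$$e^{-\ell\theta/(64p^2)}\le(n+1)^{-2\ell}.$$
There are at most $(n+1)^{\ell+3w}$ choices of $(P_1,P_2)$, so with probability at least $1-n^{-10}$ no exception occurs. Assume this.

Let $P_1$ be the set of pivots added, and suppose that at the end some $Y=L_\tau(z)\cap A$ has more than $|A|/p$ points. All pairs of $Y$ are open by Lemma 1.2. Lemma 2.1 then gives a set $P_2$ for which $E(P_1,P_2)$ has density at least $1/(8p^2)$. Hence some $u\in P_2$ resolves at least $\theta$ members of the pool that are open at the end. These were also open when $u$ was examined. So $u$ was added, and they are not open, a contradiction. □

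**2.2 Counting distance computations.**

**Theorem 2.2.** *Fix $\gamma>0$, let $R=\lceil1/\gamma\rceil$, and suppose that $w\ge\mathrm{op}_c(S)$. There is a polynomial-time randomized construction of a data structure for $(17\cdot27^Rc)$-NNS. With high probability, it is built with $O(n^{1+\gamma}\sqrt{nw})$ distance computations and answers every query with $O(n^\gamma\sqrt{nw})$ distance computations.*

*Proof.* Let $p=\lceil(n/w)^{1/(2R+4)}\rceil$ and $t_i=\tau/27^i$. Draw $N$ so that it is $n/(3p^{R+1}w)$-dense, and set $P=N$. We compute the distances from every pivot to all of $S$. We perform $R$ rounds, maintaining that after round $i$ every point $x$ satisfies
$$|L_{t_i}(x)|\le n/p^i.$$
This is trivial for $i=0$.

Consider round $i+1$ and write $t=t_{i+1}$. All survivor sets below refer to the start of the round. Call $y\in S$ *crowded* if $|L_{3t}(y)|>n/p^{i+1}$. Choose a maximal family of crowded points $y_j$ whose sets $L_{3t}(y_j)$ are disjoint. It has at most $p^{i+1}$ members. Run Sift$(A_j,p)$ on each set $A_j=L_{27t}(y_j)$. We have $n/p^R<|A_j|\le n/p^i$, so $N$ is dense enough for Theorem 2.1.

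Suppose that $|L_t(x)|>n/p^{i+1}$, and take $y\in L_t(x)$. By Lemma 1.2, $L_t(x)\subseteq L_{3t}(y)$, so $y$ is crowded. By maximality, some $z$ lies in both $L_{3t}(y)$ and $L_{3t}(y_j)$, for some $j$. Applying Lemma 1.2 to these two sets gives $L_{3t}(y)\subseteq L_{9t}(z)$ and $y_j\in L_{9t}(z)$. One more application gives $L_{9t}(z)\subseteq A_j$. Thus $L_t(x)\subseteq A_j$, and after sifting, $x$ has at most $|A_j|/p\le n/p^{i+1}$ survivors at tolerance $t$.

There are $O(p^R)$ calls to Sift. Preprocessing therefore uses $O(nwp^{R+4}\log n)$ distance computations and produces $O(wp^{R+2}\log n)$ pivots. We answer queries by the simplified algorithm of Section 1.4 at tolerance $t_R$, which uses at most $|P|+n/p^R$ distance computations. Both $wp^{R+4}$ and $n/p^R$ are $O(\sqrt{nw}\,n^{1/(R+2)})$, and $1/(R+2)<\gamma$. □

**2.3 Points and boxes.** This section is independent of the preceding ones. We use one external result.

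**Fact ([LG12]).** For every fixed $\eta>0$, an $L\times\lfloor L^{0.3}\rfloor$ matrix and an $\lfloor L^{0.3}\rfloor\times L$ matrix with $O(\log L)$-bit integer entries can be multiplied in time $O(L^{2+\eta})$.

**Theorem 2.3.** *Fix $\eta>0$. Suppose that we are given $n$ points and $n$ axis-parallel boxes in $\mathbb R^k$, some boxes possibly empty, and an integer $p\ge1$ with $kp^2\le2n^{0.07}$. There is a deterministic procedure that outputs a list of point–box pairs including every pair in which the point lies in the box. If at most $n^2/(72p^2)$ ordered pairs of boxes intersect, counting a nonempty box as intersecting itself, then the list has $O(n^2/\sqrt p)$ entries and the running time is $O(n^{2+\eta}/\sqrt p)$.*

We construct a low-rank matrix $K$, with a row for each point and a column for each box, that is large on all incident pairs and small on average. We then locate its large entries by grouping and matrix multiplication, as in [Val15, AWY15]. The construction of $K$ is an energy-decrement argument in the style of [FK99].

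**Coarsening.** Let $m=288kp^2$. In each coordinate $j$, sort the at most $2n$ endpoints of the boxes, and take every $\lceil2n/m\rceil$-th one as a breakpoint. The breakpoints, viewed as singletons, and the open intervals they delimit form at most $2m+1$ *cells*. Each open cell contains at most $2n/m$ endpoints.

Set $M_j(x,b)=1$ if the cell containing $x_j$ meets the $j$th side of box $b$, and $M_j(x,b)=0$ otherwise. If $x\in b$, then $M_j(x,b)=1$ for all $j$. Let $J$ be the all-ones matrix. Both $M_j$ and $J-M_j$ are sums of at most $2m+1$ explicit rank-one $0/1$ matrices.

Call two boxes *adjacent* if, for every $j$, some cell meets both their $j$th sides. If two disjoint intervals meet the same cell, then that cell is open and contains an endpoint of each. Hence at most $4kn^2/m=n^2/(72p^2)$ ordered pairs are adjacent but disjoint. Under the hypothesis of the theorem,
$$\text{at most } n^2/(36p^2)\text{ ordered pairs of boxes are adjacent.}\tag{2.1}$$

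Write $\circ$ for the entrywise product. Given $K$, put
$$A_j=K\circ M_j,\qquad B_j=K-A_j,\qquad \beta=\frac{n^2}{48kp}.$$

**Lemma 2.2.** *Assume (2.1). Suppose that $\|K\|_F^2\le3pn^2$ and that the entries of $K$ sum to more than $n^2$. Then for some $j$ there is a nonzero column $z$ of $K$ or of $A_j$ with $\|B_j^{\mathsf T}z\|^2\ge\beta\|z\|^2$.*

*Proof.* Suppose not. Summing over columns shows that $\|B_j^{\mathsf T}K\|_F$ and $\|B_j^{\mathsf T}A_j\|_F$ are at most $\sqrt\beta\,\|K\|_F$ for every $j$.

Let $G=K^{\mathsf T}K$. Its entries sum to $\|K\mathbf 1\|^2$, which exceeds $n^3$ by Cauchy–Schwarz. By (2.1), the adjacent pairs contribute at most
$$\frac n{6p}\|G\|_F\le\frac n{6p}\|K\|_F^2\le\frac{n^3}2.$$

If $b$ and $b'$ are not adjacent, then for some $j$ their columns in $M_j$ have disjoint supports. For this $j$ we have $(A_j^{\mathsf T}A_j)(b,b')=0$, and therefore
$$G(b,b')=(B_j^{\mathsf T}K+A_j^{\mathsf T}B_j)(b,b').$$
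The squares of the nonadjacent entries of $G$ thus sum to at most $4k\beta\|K\|_F^2\le n^4/4$. By Cauchy–Schwarz, these entries contribute at most $n^3/2$. The total is at most $n^3$, a contradiction. □

> **Procedure Kernel.**
> 1. Set $K=0$.
> 2. Repeat steps 3 and 4, in this order, $p$ times.
> 3. While the entries of $K$ sum to more than $n^2$, make a *correction*:
>    - Find $j$ and $z$ as in Lemma 2.2. If there are none, output all $n^2$ pairs and halt.
>    - Let $u=z/\|z\|$ and $v=B_j^{\mathsf T}u$, and then round the entries of both to multiples of $n^{-5}$.
>    - Subtract $(J-M_j)\circ uv^{\mathsf T}$ from $K$.
> 4. Add $J$ to $K$.

**Lemma 2.3.** *Procedure Kernel makes at most $m$ corrections and runs in time $O(n^{1.56})$, apart from the output of all pairs in step 3. Under (2.1) that output does not occur. Whenever it does not occur, the final matrix satisfies $\|K\|_F^2\le3pn^2$, and $K(x,b)=p$ for all $x\in b$.*

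*Proof.* Corrections vanish on incident pairs, which gives the last assertion. When step 4 is executed, the entries of $K$ sum to at most $n^2$, so $\|K\|_F^2$ increases by at most $3n^2$.

Before rounding, a correction $E=(J-M_j)\circ uv^{\mathsf T}$ satisfies
$$\langle K,E\rangle=u^{\mathsf T}B_jv=\|v\|^2,\qquad \|E\|_F^2\le\|v\|^2.$$
Subtracting it decreases $\|K\|_F^2$ by at least $\|v\|^2\ge\beta$. Since $\|v\|\le\|K\|_F\le n^2$, rounding changes $E$ by $O(n^{-2.5})$ in Frobenius norm. It therefore changes $\|K-E\|_F^2$ by $o(1)$, and the decrease is still at least $\beta/2$.

It follows that $\|K\|_F^2\le3pn^2$ at all times, so under (2.1) Lemma 2.2 always applies. The number of corrections is at most $6pn^2/\beta=m$.

We store $K$ as a sum of $O(m^2)$ rank-one terms. After scaling, their factors have $O(\log n)$-bit integer entries. Then $A_j$ and $B_j$ are sums of $O(m^3)$ such terms. For $Z\in\{K,A_j\}$, the quantities needed in step 3 are the diagonals of $Z^{\mathsf T}Z$ and $Z^{\mathsf T}B_jB_j^{\mathsf T}Z$. They can be computed from the factors in time $O(nm^6)$. Over all coordinates and corrections the time is $O(nkm^7)=O(nm^8)=O(n^{1.56})$. □

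*Proof of Theorem 2.3.* Run Procedure Kernel. Split the points into $L=\lceil n/g\rceil$ groups of size at most $g=\lceil p^{1/4}\rceil$, and do the same with the boxes. For each group of points and each group of boxes, compute the sum of $K(x,b)^2$ over their pairs. List all these pairs if the sum is at least $p^2$.

Every incident pair is listed. By Lemma 2.3 at most $3n^2/p$ of the sums reach $p^2$, so the list has at most $3n^2g^2/p=O(n^2/\sqrt p)$ entries.

The matrix $K\circ K$ is a sum of $O(m^4)=O(n^{0.28})$ rank-one terms. Adding up their factors within each group expresses all the sums as a single product of an $L\times O(n^{0.28})$ matrix and an $O(n^{0.28})\times L$ matrix. Since $L=\Omega(n^{0.99})$, the Fact applies, and the product takes time $O(L^{2+\eta})=O(n^{2+\eta}/\sqrt p)$. This also bounds the remaining work. □

**2.4 Answering a batch of queries.**

**Theorem 2.4.** *Fix $\eta>0$. There is a randomized algorithm that returns a $273c$-approximate nearest neighbor in $S$ for each of $n$ given queries. If $w\ge\mathrm{op}_c(S)$, then with high probability it runs in time $O\big(n^{2+\eta}(w/n)^{1/120}\big)$.*

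Theorem 2.3 cannot be applied to all the pivots, because there may be nearly $n$ of them. We apply it to a small subset and handle the rest directly.

**The algorithm.** Let $Q$ be the set of queries, and put
$$p=\lfloor(n/w)^{1/60}\rfloor,\qquad h=\lceil n/p\rceil,\qquad t=\tau/16=1/(272c).$$
Draw an $n/(3p^3w)$-dense sample $N$, set $P=N$, and run Sift$(S,p^3)$. Then compute all distances between $P$ and $S\cup Q$. Under the hypothesis on $w$, and except with probability $O(n^{-2})$, we now have
$$|P|=O(wp^6\log n)\qquad\text{and}\qquad |L_\tau(z)|\le n/p^3\ \text{ for all }z.\tag{2.2}$$

Write $r_x=t\rho(x)$. A pair $(q,s)\in Q\times S$ is *near* if $d(q,s)\le r_s$. To *check* a pair is to compute its distance. Our goal is to check all near pairs.

For $I\subseteq P$, let $\Phi_I(x)$ be the vector consisting of $\rho(x)$ and the distances $d(u,x)$ for $u\in I$. Let $\mathrm{Box}(s)$ be the closed cube of radius $r_s$ about $\Phi_I(s)$. Every coordinate is $1$-Lipschitz, so a near pair satisfies $\Phi_I(q)\in\mathrm{Box}(s)$ for every $I$.

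Initially $I=\emptyset$, and the points of $S\setminus P$ are *active*. Pairs involving a pivot have already been checked.

> **Procedure Batch-NNS.** Repeat the following while there are active points.
> 1. Sample $\lceil432p^2\ln n\rceil$ active points. Look among them for a point $s_0$ such that the set $C$ of active points whose boxes meet $\mathrm{Box}(s_0)$ has size at least $n/(144p^2)$.
> 2. If there is none, apply Theorem 2.3 to the points $\Phi_I(q)$ and the active boxes, padded with empty boxes. Check the listed pairs and leave the loop.
> 3. Let $r=r_{s_0}$ and $Q'=\{q\in Q:\|\Phi_I(q)-\Phi_I(s_0)\|_\infty\le4r\}$. If $|Q'|<2h$, check $Q'\times C$, deactivate $C$, and start the next iteration.
> 4. For each $u\in P$, let $a_u$ and $b_u$ be the $h$-th smallest and the $h$-th largest value of $d(u,\cdot)$ on $Q'$. If $b_u-a_u>10r$ for some $u$, add this $u$ to $I$ and start the next iteration.
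> 5. For each $s\in C$:
>    - If $d(u,s)<a_u-2r$ for some $u\in P$, fix one such $u$ and check $s$ against the queries $q\in Q'$ with $d(u,q)<a_u$.
>    - Otherwise, if $d(u,s)>b_u+2r$ for some $u\in P$, fix one such $u$ and check $s$ against the queries $q\in Q'$ with $d(u,q)>b_u$.
>    - Otherwise, check $s$ against all of $Q$.
> 6. Deactivate $C$.
>
> Finally, return for each query the closest point checked against it.

**The analysis.** In step 3 we have $r>0$, since $s_0\notin N$. Because $\rho$ is a coordinate of $\Phi_I$, every $s\in C$ satisfies $|r_s-r|\le t(r_s+r)$, and every $q\in Q'$ satisfies $|r_q-r|\le4tr$. Hence
$$0.9\,r\le r_x\le1.1\,r\qquad\text{for all }x\in C\cup Q'.\tag{2.3}$$

**Lemma 2.4.** *Every near pair is checked, and every answer is a $273c$-approximate nearest neighbor.*

*Proof.* Step 2 checks all near pairs that involve an active point. Let $(q,s)$ be near, with $s\in C$. Then
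$$\|\Phi_I(q)-\Phi_I(s_0)\|_\infty\le2r_s+r\le4r,$$
so $q\in Q'$. Also $|d(u,q)-d(u,s)|\le r_s<2r$ for every $u\in P$. Thus steps 3 and 5 check $(q,s)$ before $s$ is deactivated.

Let $a$ be the nearest neighbor of $q$. If $(q,a)$ is near, the answer is exact. Otherwise $\rho(a)<d(q,a)/t$, and so
$$\rho(q)\le d(q,a)+\rho(a)<(1+272c)\,d(q,a).$$
The closest point of $N$ is then good enough. □

**Lemma 2.5.** *At most $p^2$ pivots are added to $I$, and there are $O(p^2)$ iterations.*

*Proof.* Call an ordered pair of queries $(q,q')$ *tied* if $\|\Phi_I(q)-\Phi_I(q')\|_\infty\le9r_q$. This definition does not involve $s_0$, and as $I$ grows no pair becomes tied.

By (2.3), all pairs in $Q'$ are tied, since $8r\le9r_q$. When step 4 adds $u$, at least $h^2$ of these pairs differ by more than $10r\ge9r_q$ in the new coordinate, and they cease to be tied. This can happen at most $n^2/h^2\le p^2$ times.

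Every other iteration, except possibly the last, deactivates at least $n/(144p^2)$ points. □

In particular, step 2 works in a dimension $k\le p^2+1$. So $kp^2\le2p^4\le2n^{0.07}$, as Theorem 2.3 requires.

**Lemma 2.6.** *Assume (2.2). Except with probability $O(n^{-2})$, Procedure Batch-NNS runs in time $O(n^{2+\eta}/\sqrt p)$.*

*Proof.* Suppose that more than $n^2/(72p^2)$ ordered pairs of active boxes intersect. Then at least $n/(144p^2)$ active points qualify as $s_0$, and step 1 misses all of them with probability at most $n^{-3}$. By a union bound over the iterations, we may assume that the hypothesis on intersections in Theorem 2.3 holds when step 2 invokes it. That step then takes time $O(n^{2+\eta}/\sqrt p)$.

Step 3 and the first two cases of step 5 check a point against fewer than $2h$ queries. This happens at most once for each point of $S$, for a total of $O(n^2/p)$ checks.

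Consider the points $s$ that reach the third case of step 5 in a given iteration. For every $u\in P$, their distances to $u$ lie in $[a_u-2r,\,b_u+2r]$, an interval of length at most $14r$. By (2.3), any two of them satisfy
$$\sigma(s,s')\le14r<16r_s=\tau\rho(s).$$
They therefore lie in a single set $L_\tau(s)$, and by (2.2) there are at most $n/p^3$ of them. Over $O(p^2)$ iterations they account for $O(n^2/p)$ checks.

Each iteration also spends $O(np^4\log n)$ time in step 1 and $O(n|P|\log n)$ time sorting and scanning the table of pivot distances. The total is $O(nwp^8\log^2n)$, which is within the bound because $w\le n/p^{60}$. □

*Proof of Theorem 2.4.* Sifting and building the table take time $O(nwp^{12}\log n)=O((n^2/p)\log n)$. Combine Lemmas 2.4 and 2.6, and note that $p\ge\frac12(n/w)^{1/60}$. □

**2.5 Spanners.**

**Theorem 2.5.** *Under the hypothesis and within the time bound of Theorem 2.4, one can construct a spanner of $S$ of stretch $545c$.*

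*Proof.* Run the algorithm with $Q=S$, and take every checked pair as an edge. A near pair is an edge by Lemma 2.4. If $(x,y)$ is not near, let $v$ be the closest point to $y$ in $N$. Both $xv$ and $vy$ are edges, and
$$d(x,v)+d(v,y)\le d(x,y)+2\rho(y)<(1+544c)\,d(x,y).\qquad\square$$

## 3 Lower bounds

We first show that high opacity forces many distance computations, both for searching and for certifying a metric. These two bounds hold for every data set, and they complete the proof of Theorem 1.1. We then show that the exponents in Theorem 2.2 cannot be improved.

**Lemma 3.1.** *Consider a randomized algorithm for $c$-NNS that knows all distances within $S$ and answers each query correctly with probability at least $2/3$.*

1. *If it uses at most $T$ distance computations on every query, then $\mathrm{op}_{2c}(S)\le2T+2$.*
2. *If it uses at most $nT$ distance computations in expectation on every batch of $n$ queries, then $\mathrm{op}_{2c}(S)\le12T+2$.*

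*Proof.* Let $Y$ be $(2c,h)$-opaque at scale $r$, with $|Y|/h=\mathrm{op}_{2c}(S)$. We may assume that $h$ is an integer and that $|Y|>2h$.

Let $g(u)$ be $r$ plus the $(h+1)$-th smallest value of $d(u,\cdot)$ on $Y$. The function $g$ is positive and $1$-Lipschitz. This order statistic lies in the interval given by (b). Hence
$$d(u,y)\le g(u)\le d(u,y)+2r\qquad\text{unless }y\text{ is an outlier of }u.$$

For $y\in Y$, define a query $q_y$ by
$$d(q_y,u)=\min\big\{\max\{g(u),\,d(u,y)\},\ d(u,y)+2r\big\}.$$
As a function of $u$, this is positive, $1$-Lipschitz, and at least $d(u,y)$. These properties imply all the triangle inequalities, so $q_y$ is a legal query. Moreover, $d(q_y,u)=g(u)$ unless $y$ is an outlier of $u$.

A correct answer $u$ to $q_y$ satisfies $d(u,y)\le d(q_y,u)\le c\,d(q_y,y)\le2cr$. By (a), each $u$ is correct for at most $h$ choices of $y$.

Fix the coins of an algorithm that makes at most $T$ oracle calls, and run it with the answers $g(u)$. For all but at most $Th$ choices of $y$, this is also its run on $q_y$. So for uniformly random $y$ it succeeds with probability at most $(T+1)h/|Y|$. This proves item 1.

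For item 2, choose $n$ such queries independently. They form one metric space with $S$, by taking shortest paths through $S$. Some query receives at most $T$ oracle calls in expectation. Simulate the other queries, and stop if this one requires more than $6T$ calls. The result is a single-query algorithm that succeeds with probability at least $1/2$. Thus $(6T+1)h/|Y|\ge1/2$. □

**Lemma 3.2.** *If $F$ is a $c$-certificate for $S$, then $\mathrm{op}_c(S)\le\max\{2,\,2\sqrt{|F|}\}$.*

*Proof.* Let $Y$ be $(c,h)$-opaque at scale $r$, with $|Y|>2h$. Every $y\in Y$ is an outlier of itself. Otherwise its interval would contain $0$, and more than $h$ points of $Y$ would lie within distance $r$ of $y$, contrary to (a). Also by (a), at least $|Y|^2/2$ ordered pairs $(x,y)$ in $Y$ satisfy $d(x,y)>cr$. Fix one of them.

Let $d'$ be the shortest-path metric of the following graph. The pairs of $F$ have their true lengths, an extra edge $xy$ has length $r$, and all other pairs have length $\mathrm{diam}(S)$. Since $d'(x,y)<d(x,y)/c$, the metric $d'$ must disagree with $d$ on some pair $ab\in F$. The shortest path from $a$ to $b$ then uses the extra edge and otherwise only edges of $F$. After possibly exchanging $a$ and $b$, there are paths in $F$ from $a$ to $x$ and from $y$ to $b$, possibly trivial, with
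$$\mathrm{len}(a,x)+r+\mathrm{len}(y,b)<d(a,b).$$

For $u$ on the first path we have $d(a,b)\le\mathrm{len}(a,u)+d(u,y)+\mathrm{len}(y,b)$, and therefore $d(u,y)>d(u,x)+r$. Symmetrically, $d(u,x)>d(u,y)+r$ for $u$ on the second path. So every vertex of the walk $x,\dots,a,b,\dots,y$ in $F$ has $x$ or $y$ as an outlier.

The first vertex of this walk has $x$ as an outlier, and the last has $y$. Hence the walk has an edge $(u,u')$ such that $x$ is an outlier of $u$ and $y$ is an outlier of $u'$. Each oriented edge of $F$ can play this role for at most $h^2$ pairs, so $|Y|^2/2\le2|F|h^2$. □

*Proof of Theorem 1.1.* Each of the four hypotheses implies $\mathrm{op}_{2c}(S)\le4n^{1-\epsilon}$. For the first three, use Lemmas 3.1, 3.2 and 1.1, respectively, together with the monotonicity of opacity in $c$. Now apply Theorems 2.4 and 2.5 with $2c$ in place of $c$, with $w=\min\{n,\lceil4n^{1-\epsilon}\rceil\}$, and with $\eta=\epsilon/120-\epsilon/121$. □

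The last lemma shows that finding the pivots can cost much more than using them.

**Lemma 3.3.** *Let $g\ge10$ and $v\ge1$ be integers. There is a distribution over instances with $n=\Theta(g^2v)$ data points, at most $n$ queries, and $\mathrm{op}_5(S)=O(v\log n)$, with the following property. For any finite $c'$, every algorithm that on all metrics answers each $c'$-NNS query with probability at least $2/3$ makes $\Omega(n\sqrt{nv}/\log n)$ distance computations in expectation on this distribution, preprocessing included.*

*Proof.* Put $n_0=g^2v$, $L=\lceil\log_2(gv+1)\rceil$ and $B=\lceil n_0/L\rceil$. The data set has $g$ *clusters*, each made of $v$ *groups* of $g$ points. It also has $B$ *blocks* of $L$ *decoys* each. Each cluster comes with $gv$ queries.

Give each cluster and each decoy its own position on the line, at a multiple of $10$. Data points and queries inherit the position of their cluster. For $x\ne x'$, let
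$$d(x,x')=|\mathrm{pos}(x)-\mathrm{pos}(x')|+1+b(x,x'),$$
where $b$ is symmetric and takes values in $\{0,1\}$. This is a metric for any such $b$.

Number the data points of each cluster from $1$ to $gv$. Each group chooses a block uniformly and independently. If $y$ is in the group and $u$ is the $j$th decoy of its block, then $b(y,u)$ is the $j$th bit of the number of $y$. All other values of $b$ are zero.

*The opacity.* Let $Y$ be $(5,h)$-opaque at scale $r$. Applying (b) to a point of extreme position shows that all but $h$ points of $Y$ have positions in an interval of length $r+2$.

If $r\ge1$, these points have diameter at most $r+4\le5r$, so $|Y|\le2h$ by (a).

If $r<1$, they lie in one cluster or consist of a single decoy. The at most $vL$ decoys in the blocks chosen by a cluster give its points distinct integer distance vectors. So at most one of these points is an outlier of none of those decoys. In all cases $|Y|\le(vL+2)h$.

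*The cost.* For a group $\Gamma$, a *$\Gamma$-call* is an oracle call that pairs a point of $\Gamma$ with a decoy or a query. Suppose that the expected total cost is at most $gvB/1000$. Then some group $\Gamma$ receives at most $B/1000$ such calls in expectation, and at most $B/100$ with probability at least $0.9$.

We compare three inputs, using the same coins:

1. the instance itself;
2. the instance with all values $b(y,\cdot)$, $y\in\Gamma$, set to zero;
3. the second input, except that a uniformly random $y\in\Gamma$ and a uniformly random query $q$ of the same cluster are at distance $1/(2c')$.

The third input is a metric, because in the second one $q$ and $y$ have equal distances to all other points. On the third input, $y$ is the only correct answer to $q$.

The run on the second input is independent of the block of $\Gamma$ and of the pair $(q,y)$. Its first $B/100$ $\Gamma$-calls touch that block with probability at most $0.01$. They include the pair $(q,y)$ with probability at most $B/(100n_0)\le0.01$. So with probability at least $0.88$ all three runs coincide.

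The second run answers $y$ to $q$ with probability at most $1/g\le0.1$. Hence the third run is correct on $q$ with probability at most $0.22$, a contradiction. The expected cost therefore exceeds $gvB/1000=\Omega(n\sqrt{nv}/\log n)$. □

## A Appendix

*Proof of Lemma 1.1.* Let $Y$ be $(c,h)$-opaque at scale $r$, with $|Y|/h=\mathrm{op}_c(S)$. By (a), $h\ge1$. Join two points of $Y$ if they are within distance $cr$, or if one is an outlier of the other. This graph has average degree at most $3h$. By Turán's theorem, it has an independent set $U$ with $|U|\ge|Y|/(3h+1)\ge\mathrm{op}_c(S)/4$.

All distances in $U$ exceed $cr$. Two of them that share an endpoint differ by at most $r$, so any two differ by at most $2r$. Their ratio is therefore less than $1+2/c$.

For $c=2$ this ratio is less than $2$. A set of at most half the diameter of $U$ then contains at most one point of $U$, and so $|U|\le2^{\dim(S)}$. □
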